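# False Convergence in Semidefinite Programming with approximate ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM for Semidefinite Programming becomes much cheaper when its projections come from a warm-started block eigensolver that is stopped on residual norms. Such a test cannot see a missed positive eigenvalue, but one might expect a permanent miss to require exceptional data. We show that it does not. Consider LOBPCG or block Lanczos in exact arithmetic, without preconditioning or locking, with any block size $m\ge2$ and any minimum number $s\ge1$ of steps per projection. For every matrix order $n>m(s+1)$ and every polynomially decaying tolerance, we construct an *open* set of strongly convex problems and starting points on which ADMM converges to a non-optimal point. The first projection is exact, every later one meets the tolerance, and the block always contains $m-1$ negative Ritz values. Yet the largest eigenvalue of the limit matrix is missed. For relaxation parameters $\alpha\ge1$, this matrix has condition number below 4. The range of $n$ is exactly that in which the block Krylov subspace is too small to fill the whole space. Variants cover eigensolvers that may take no step, unbounded problems and, with additional $2\times2$ blocks, linear objectives.

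## 1 Introduction

First-order methods are widely used for Semidefinite Programs (SDPs) that are too large for interior point methods. The Alternating Direction Method of Multipliers (ADMM) is among the best understood. It tolerates summable errors [5], detects infeasibility [1], and is locally linearly convergent under strict complementarity [9]. Its main cost is usually the projection $\Pi$ of a symmetric matrix $Z$ onto the semidefinite cone.

Rontsis, Goulart and Nakatsukasa [14] obtained large speedups by computing this projection with the eigensolver LOBPCG [10], started from the Ritz vectors of the preceding iteration. They proved that summable projection errors preserve both convergence and infeasibility detection. To control these errors they use the following bound from [7], in which $(\tilde\Lambda,\tilde V)$ are the positive Ritz pairs:

$$
\|\tilde V\tilde\Lambda\tilde V^T-\Pi(Z)\|_F^2\le 2\|Z\tilde V-\tilde V\tilde\Lambda\|_F^2+\|\Pi(\tilde V_\perp^TZ\tilde V_\perp)\|_F^2. \tag{1}
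$$

Their implementation keeps the residuals below $10/k^{1.01}$ at iteration $k$. They note that the last term of (1) could be estimated separately, but they omit it, having observed that it vanishes quickly. The closest related analysis, of polynomial-filtered ADMM, assumes that the angle between the warm start and the wanted eigenspace stays bounded away from $\pi/2$ [12, Assumption 4].

It is well known that eigensolvers stopped at a fixed tolerance can miss eigenvalues [13]. A block lying exactly in an invariant subspace never leaves it, and for nonsymmetric matrices a restart can annihilate the wanted eigenvector [6]. None of this rules out a convergence theorem for *generic* data and starting points, with a tolerance that tends to zero.

There are two reasons to expect such a theorem. First, a non-dominant invariant subspace is not a local maximum of the block Rayleigh quotient, and many first-order methods avoid strict saddles almost surely [4]. Second, the block can carry *guard vectors*, that is, Ritz vectors with negative Ritz values. In the low-rank factorization approach [2], spurious second-order critical points can occur for a set of costs of positive measure [15], but a rank-deficient local minimizer is globally optimal [8]. A guard vector is the natural analogue of this rank deficiency.

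We show that no such theorem holds, even with many guard vectors, many inner steps and a well-conditioned matrix. The Krylov subspace may be a hyperplane at every iteration and still miss the top eigenvector forever. To our knowledge, this is the first failure of this kind that persists on an open set of data and starting points. The convergence theorem of [14] is unaffected. What we show is that its hypothesis cannot be secured by residual norms alone, even generically.

The mechanism is specific to block methods. When a guard vector starts turning towards the missed eigenvector, the positive Ritz vector is disturbed, because the two share a trial subspace. ADMM reacts to this disturbance, and its reaction can turn the eigenvector away again. The proof uses three classical ideas: the asymptotic resemblance of LOBPCG to conjugate gradients [10], polar coordinates at a nonsmooth fixed point, and pole placement [16].

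*Notation used:* $\mathbb S^n$ denotes the symmetric matrices with the Frobenius inner product, and $\mathbb S^n_+$ the semidefinite cone. The $e_i$ are coordinate vectors, $\mathbf 1$ is the vector of ones, and $\operatorname{adj}$ is the adjugate. A superscript $+$ marks the next iterate.

## 2 ADMM with warm-started projections

We consider problems of the form

$$
\text{minimize }\ \tfrac12x^TPx+q^Tx\qquad\text{subject to }\ Ax=z,\quad z\in\mathcal C, \tag{$\mathcal P$}
$$

with $P\succeq0$. Except in Corollary 2.2(b), $\mathcal C=\mathbb S^n_+$.

Given $Z\in\mathbb S^n$ and an $m$-dimensional subspace $\mathcal V_0$, a *step* of the eigensolver defines $\mathcal V_{j+1}$ as the span of the Ritz vectors for the $m$ largest Ritz values of $Z$ on the trial subspace

$$
\mathcal V_j+Z\mathcal V_j+\mathcal V_{j-1}\quad\text{(LOBPCG)},\qquad
\mathcal V_0+Z\mathcal V_0+\dots+Z^{j+1}\mathcal V_0\quad\text{(block Lanczos)},
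$$

where $\mathcal V_{-1}=\{0\}$.

> **Algorithm 1.** Given $x^0,Z^0$, parameters $\rho,\sigma>0$ and $\alpha\in(0,2)$, integers $m,s$ and tolerances $\epsilon_k>0$, repeat for $k=0,1,\dots$
>
> 1. If $k=0$, let $\mathcal V^0$ be the exact eigenspace of the $m$ largest eigenvalues of $Z^0$. Otherwise run the eigensolver on $Z^k$ from $\mathcal V^{k-1}$. Take $s$ steps, and then continue until all $m$ Ritz residuals have norm at most $\epsilon_k$. Call the result $\mathcal V^k$.
> 2. Set $z^k=\sum_i\max(\theta_i,0)v_iv_i^T$, where $(\theta_i,v_i)$ are the Ritz pairs on $\mathcal V^k$, and $y^k=\rho(Z^k-z^k)$.
> 3. Set $\tilde x=(P+\sigma I+\rho A^TA)^{-1}\big(\sigma x^k-q+\rho A^T(2z^k-Z^k)\big)$.
> 4. Set $x^{k+1}=x^k+\alpha(\tilde x-x^k)$ and $Z^{k+1}=Z^k+\alpha(A\tilde x-z^k)$.

This is the method of [14], written in terms of the matrix under projection. Testing the residuals before each step corresponds to $s=0$, and testing them after each step to $s=1$. In [14] the block is also enlarged when more than $m$ positive Ritz values appear, which never happens below.

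**Theorem 2.1.** *Let $\rho,\sigma>0$, $\alpha\in(0,2)$, $m\ge2$, $s\ge0$ and $n>m(\max\{s,1\}+1)$. Suppose that $\epsilon_k\to0$ and $\epsilon_{k+1}/\epsilon_k\to1$. For either eigensolver there exist a problem $(\mathcal P)$ and a starting point with the following properties. The problem has $P\succ0$, an invertible $A$, and a strictly complementary solution of rank two. Moreover:*

*(i) The first projection is exact. Every later call meets its tolerance within $\max\{s,1\}$ steps. Every trial subspace has one positive Ritz value, and all its other Ritz values are negative.*

*(ii) The iterates converge, linearly if $s\ge1$. The residuals $Ax^k-z^k$ and $Px^k+q+A^Ty^k$ tend to zero, but $\lim x^k$ is not optimal.*

*(iii) The matrix $\bar Z=\lim Z^k$ has two positive eigenvalues, and the eigenvector of the larger one is orthogonal to $\lim\mathcal V^k$. If $\alpha\ge1$ or $s=0$, then $\|\bar Z\|_2\|\bar Z^{-1}\|_2<4$.*

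*(iv) Statements (i)–(iii) hold for all $(P,q,A,x^0,Z^0)$ in a neighbourhood of the given ones.*

The assumption on the tolerances covers $\epsilon_k=c(k+1)^{-p}$ for all $c,p>0$. Ritz projections always satisfy $z^k\succeq0$ and $\langle z^k,y^k\rangle=0$. Hence the only optimality condition that fails in the limit is $y\preceq0$, which exact projections enforce automatically.

**Corollary 2.2.** *Under the same assumptions:*

*(a) Statements (i)–(iii) hold, on an open set of starting points, for a problem whose objective decreases without bound along a feasible ray. In particular, the successive differences tend to zero and not to a certificate of dual infeasibility.*

*(b) Statements (i)–(iv), and likewise (a), hold for strictly feasible problems with $P=0$, if $\mathcal C$ may be a translated product of $\mathbb S^n_+$ with copies of $\mathbb S^2_+$ that are projected exactly.*

Section 3 describes the eigensolver near an invariant subspace, and Section 4 uses this description to prove the theorem. Section 5 discusses sharpness, and Section 6 gives an explicit $5\times5$ example. Corollary 2.2 is proved in the Appendix.

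## 3 The asymptotic behaviour of the eigensolver

In this section $s\ge1$, and

$$
\bar Z=\operatorname{diag}(\Lambda,N),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad \lambda_1>0>\lambda_2>\dots>\lambda_m .
$$

The symmetric matrix $N$ may have positive eigenvalues. For $W\in\mathbb R^{(n-m)\times m}$ define

$$
\mathcal V(W)=\operatorname{range}\begin{bmatrix}I\\W\end{bmatrix},\qquad \mathcal LW=NW-W\Lambda .
$$

### 3.1 A first-order model

Given $R_0=R\in\mathbb R^{(n-m)\times m}$, consider the recurrence

$$
U_{j+1}=S_jY_j,\qquad R_{j+1}=R_j+\mathcal LU_{j+1},\qquad S_j^TR_{j+1}=0. \tag{2}
$$

Here $S_0=R_0$. For $j\ge1$, $S_j=[R_j\ U_j]$ for LOBPCG and $S_j=[R_j\ U_j\cdots U_1]$ for block Lanczos.

Column $i$ of $Y_j$ solves a linear system with matrix $S_j^T(\lambda_iI-N)S_j$. We call $R$ *regular* if $S_j^T(\lambda_mI-N)S_j\succ0$ for $0\le j<s$. The regular matrices form an open set, on which the total update and the final residual,

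$$
\mathcal U(R)=U_1+\dots+U_s,\qquad \mathcal E(R)=R_s=R+\mathcal L\,\mathcal U(R),
$$

are smooth. Scaling the columns of $R$ leaves the ranges of the $S_j$ unchanged, so

$$
\mathcal U(R\Sigma)=\mathcal U(R)\Sigma\qquad\text{for every nonsingular diagonal }\Sigma. \tag{3}
$$

**Lemma 3.1.** *Let $Z=\bar Z+t\dot Z$, let $C$ be the lower left block of $\dot Z$, and suppose that $C+\mathcal LW$ is regular. For small $t\ne0$, $s$ steps started from $\mathcal V(tW)$ return $\mathcal V(tW^+)$. The matrix $W^+$ extends to a smooth function of $(t,\dot Z,W,\Lambda,N)$ near $t=0$, and at $t=0$*

$$
W^+=W+\mathcal U(C+\mathcal LW). \tag{4}
$$

*Each trial subspace has maximal dimension. As $t\to0$, its $m$ largest Ritz values tend to the $\lambda_i$, and the others tend to numbers below $\lambda_m$.*

*Proof.* Let $Z_1,Z_2$ be the diagonal blocks of $\dot Z$, and put $\Lambda_t=\Lambda+tZ_1+t^2C^TW$. Then

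$$
Z\begin{bmatrix}I\\tW\end{bmatrix}=\begin{bmatrix}I\\tW\end{bmatrix}\Lambda_t+t\begin{bmatrix}0\\ \mathcal R_t(W)\end{bmatrix},\qquad \mathcal R_t(W)=C+(N+tZ_2)W-W\Lambda_t. \tag{5}
$$

Suppose inductively that $\mathcal V_i=\mathcal V(tW_i)$ for $i\le j$. Form $S$ in the same way as $S_j$, using $\mathcal R_t(W_j)$ and the differences $W_i-W_{i-1}$. At $t=0$ we have $S=S_j$, which has full column rank.

By (5), the trial subspace is $\mathcal V_j+(\{0\}\times\operatorname{range}S)$. For block Lanczos, this holds because that subspace lies in the Krylov subspace and has dimension $m(j+2)$.

Let $\widetilde W=W_j+SY$. The subspace $\mathcal V(t\widetilde W)$ is spanned by Ritz vectors exactly when its image under $Z$ is orthogonal to its orthogonal complement within the trial subspace. By (5), this condition reads

$$
S^T(I+t^2\widetilde W\widetilde W^T)^{-1}\mathcal R_t(\widetilde W)=0 .
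$$

At $t=0$ this is the nonsingular system (2), so the implicit function theorem gives a smooth solution $Y$. The corresponding Ritz values tend to the $\lambda_i$. The others tend to the Ritz values of $N$ on $\operatorname{range}S_j$, which lie below $\lambda_m$. Hence the eigensolver selects this solution. ∎

We record two further facts about the Ritz pairs of $Z$ on $\mathcal V(tW)$, valid for any $W$. By (5), the $i$-th residual has norm

$$
|t|\,\|(C+\mathcal LW)e_i\|+O(t^2). \tag{6}
$$

The approximate projection $\theta_1v_1v_1^T$ is smooth in the matrix and the subspace, and equals

$$
\lambda_1e_1e_1^T+t\dot X+O(t^2),\qquad \dot X=\begin{bmatrix}*&*\\ \lambda_1We_1e_1^T&0\end{bmatrix}. \tag{7}
$$

### 3.2 Attracting rays

The model (4) is homogeneous but not linear. The iteration is therefore not differentiable at an invariant subspace, and the usual stable-manifold argument for saddle avoidance does not apply. We separate direction from size.

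A *sink* is a fixed point of a smooth map whose Jacobian has spectral radius below one. Near a sink the map is a contraction in a suitable norm. Consequently a sink persists under small changes of parameters, and the set of pairs (starting point, parameter) attracted to it is open.

Suppose that an iteration has the form $t\zeta\mapsto tF(\zeta,t)$, with $F$ smooth on an open set, and put $F_0=F(\cdot,0)$. If $F_0(\zeta^*)=g\zeta^*$, then by homogeneity $\zeta^*$ is an eigenvector of $F_0'(\zeta^*)$ with eigenvalue $g$. We call $\zeta^*$ an *attracting ray* with *multiplier* $g$ if $0<|g|<1$ and this eigenvalue is simple and strictly dominant in modulus.

**Lemma 3.2.** *Let $\zeta^*$ be an attracting ray, and let $\ell$ be a linear functional with $\ell(\zeta^*)=1$. Write the state as $tu$ with $\ell(u)=1$. In the coordinates $(u,t)$, the point $(\zeta^*,0)$ is a sink.*

*Proof.* The iteration becomes $(u,t)\mapsto(F/\ell(F),\,t\,\ell(F))$. Its Jacobian at $(\zeta^*,0)$ is block triangular. Its eigenvalues are $g$ and the ratios $\mu/g$, where $\mu$ runs over the other eigenvalues of $F_0'(\zeta^*)$. ∎

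The set $\{t=0\}$ is invariant, so a perturbed sink stays in it. Attracting rays therefore persist too.

### 3.3 A spectrum with one missed eigenvalue

Fix $\lambda_1=1$, distinct $\lambda_2,\dots,\lambda_m\in(-\frac23,-\frac13)$, and $L\ge1$. Since $n-m-1\ge ms$, we can let $Q_0,\dots,Q_{s-1}$ be the first $s$ groups of $m$ columns of $I_{n-m-1}$. Define

$$
N=\operatorname{diag}(-LI+\delta M,\ \nu),\qquad
M=Q_0\mathbf 1\mathbf 1^TQ_0^T+\sum_{j=1}^{s-1}\big(Q_jQ_{j-1}^T+Q_{j-1}Q_j^T\big), \tag{8}
$$

with $\delta>0$ small and $\nu$ close to $1$. The eigenvalue that will be missed is $\nu$, and its eigenvector is $e_n$.

We call an $(n-m)\times m$ matrix *visible* if its last row is zero, and identify it with its other rows. Thus the $Q_j$ are visible. Put

$$
D=LI+\Lambda,\qquad \Delta=\nu I-\Lambda,\qquad \Phi=I+D^{-1}\Delta=(L+\nu)D^{-1}.
$$

**Lemma 3.3.** *There is a closed ball $\mathcal B$ of visible matrices, centred at $Q_0$ and independent of $\delta$, such that the following hold for small $\delta>0$.*

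*(i) Every element of $\mathcal B$ is regular. On $\mathcal B$, the map $\mathcal E$ takes visible values and has $C^1$ norm $O(\delta)$.*

*(ii) The derivative $\mathcal U'(Q_0)$ does not couple the last row with the other rows. It acts on the transposed last row by the matrix*

$$
T=D^{-1}\sum_{j=0}^{s-1}\Phi^j+\delta\,D^{-2}\Phi^{s-1}\mathbf 1\mathbf 1^T+O(\delta^2). \tag{9}
$$

*Proof.* If $R$ is visible, so is every matrix in (2). Write $R_j=\delta^j\hat R_j$ and $U_{j+1}=\delta^j\hat U_{j+1}$, and let $\Pi_j$ be the orthogonal projector onto $\operatorname{range}S_j$. Then (2) becomes

$$
\hat U_{j+1}=\hat R_jD^{-1}+\delta\,\Pi_jM\hat U_{j+1}D^{-1},\qquad
\hat R_{j+1}=(I-\Pi_j)M\hat U_{j+1}. \tag{10}
$$

We compute $\Pi_j$ from the rescaled blocks, so (10) also makes sense at $\delta=0$. For $\delta=0$ and $R=Q_0$, induction gives

$$
\hat R_j=Q_jD^{-j},\qquad \hat U_{j+1}=Q_jD^{-j-1}\qquad(0\le j<s).
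$$

The rescaled $S_j$ have full column rank there, so all quantities in (10) are smooth in $(R,\delta)$ near $(Q_0,0)$. Since $-LI+\delta M\prec\lambda_mI$ and $\mathcal E=\delta^s\hat R_s$, (i) follows.

For (ii), take $R=Q_0$ and write $U_{j+1}=R_j\Gamma_j+\sum_{i\le j}U_i\Theta_{ji}$, where the sum runs over the blocks present in $S_j$. At $\delta=0$ we have $\Pi_0MQ_0=Q_0\mathbf 1\mathbf 1^T$, and $\Pi_jMQ_j=Q_{j-1}$ for $j\ge1$. The first equation of (10) therefore gives

$$
\Gamma_0=D^{-1}+\delta\mathbf 1\mathbf 1^TD^{-2}+O(\delta^2),\qquad
\Gamma_j=D^{-1}+O(\delta^2)\quad(j\ge1).
$$

It also shows that the coefficient of $\hat U_i$ in $\hat U_{j+1}$ is $O(\delta)$. Hence $\Theta_{ji}=O(\delta^{j-i+2})=O(\delta^2)$.

Now fix $\delta$ and give $R$ a small last row $r^T$. The systems that determine the $Y_j$ change by $O(\|r\|^2)$, so the coefficients and the other rows are unchanged to first order. To the same order, the last rows of $U_j$ and $R_j$ satisfy

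$$
u_{j+1}^T=r_j^T\Gamma_j+\sum_iu_i^T\Theta_{ji},\qquad r_{j+1}^T=r_j^T+u_{j+1}^T\Delta .
$$

Summing the updates gives

$$
T^T=\Gamma_0+(I+\Gamma_0\Delta)D^{-1}\sum_{j=0}^{s-2}\Phi^j+O(\delta^2).
$$

Since $I+\Delta D^{-1}\sum_{j=0}^{s-2}\Phi^j=\Phi^{s-1}$, this is (9). ∎

From now on, the subscripts $1$ and $2$ on vectors in $\mathbb R^m$ and on $m\times m$ matrices refer to the first index and to the remaining $m-1$ indices. Take $\nu=1$ for the moment, so that $\Delta=\operatorname{diag}(0,\Delta_2)$. Put

$$
h^T=T_{12},\qquad G=I+\Delta_2T_{22},\qquad \chi(\mu)=\det(\mu I-G).
$$

By (9), $T$ is nonsingular for small $\delta$, and

$$
G=\Phi_2^s+O(\delta),\qquad h=\delta(L+1)^{-2}\mathbf 1+O(\delta^2).
$$

The diagonal entries of $\Phi_2^s$ are distinct. Hence the entries of $\delta^{-1}h^T\operatorname{adj}(\mu I-G)$ converge to nonzero multiples of the Lagrange basis polynomials for these nodes. For small $\delta$ it follows that

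$$
\kappa\mapsto h^T\operatorname{adj}(\mu I-G)\,\kappa\ \text{ maps }\mathbb R^{m-1}\text{ onto the polynomials of degree at most }m-2. \tag{11}
$$

## 4 Proof of Theorem 2.1

### 4.1 A family of problems

Take $\bar Z$ from §3.3 and put $\bar X=e_1e_1^T$. Let $K$ be a self-adjoint operator on $\mathbb S^n$ that vanishes on diagonal matrices and satisfies $\|K\|<\alpha/2$. Put $J=\frac12I+K/\alpha$, so that $0\prec J\prec I$, and define

$$
f(X)=\tfrac\rho2\big\langle X-\bar X,(J^{-1}-I)(X-\bar X)\big\rangle-\rho\langle\bar Z-\bar X,X\rangle. \tag{12}
$$

Our problem has $A=\tau I$ and objective $f(\tau x)$, with $\tau$ large.

At $X=\Pi(\bar Z)=\bar X+\nu e_ne_n^T$, the gradient of $f$ is $\rho(\Pi(\bar Z)-\bar Z)$. This matrix is positive semidefinite, has rank $n-2$ and is complementary to $X$. Thus $\Pi(\bar Z)$ is the unique optimal value of $z$, and it is strictly complementary. In particular $\bar X$ is not optimal.

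Nevertheless, $(\bar X/\tau,\bar Z)$ is a fixed point of lines 2–4 when the subspace is $\mathcal V(0)$, and both residuals in (ii) vanish there.

Denote deviations of $x,Z,z$ from this point by $\dot x,\dot Z,\dot X$, and put $\omega=2\dot X-\dot Z$. The deviation of $A\tilde x$ is

$$
\Big(J^{-1}+\frac{\sigma}{\rho\tau^2}I\Big)^{-1}\Big(\omega+\frac{\sigma}{\rho\tau}\dot x\Big).
$$

The iteration on deviations is therefore smooth in $1/\tau$. At $1/\tau=0$ it reads

$$
\dot Z^+=(1-\tfrac\alpha2)\dot Z+K\omega,\qquad \dot x^+=(1-\alpha)\dot x. \tag{13}
$$

The operator $K$ will act on three groups of off-diagonal entries and vanish on all others. By (7), the first-order values of $\omega$ on these groups are as follows.

| Group | Entries of $\dot Z$ | Value of $\omega$ |
|---|---|---|
| 0 | the entry $\xi$ in position $(m+2,m+1)$ | $-\xi$ |
| 1 | the first column of $C$ | $2W^+e_1-Ce_1$ |
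| 2 | the other columns of $C$ | $-Ce_i$, $i\ge2$ |

The symmetry of $K$ is only a mild restriction. Let $K^0$ be any block lower triangular operator on these groups whose diagonal blocks are symmetric with norm below $\alpha/2$. Define a symmetric $K$ by

$$
K_{ij}=K_{ji}^T=\varepsilon^{\,i-j}K^0_{ij}\qquad(i\ge j). \tag{14}
$$

Then $\|K\|<\alpha/2$ for small $\varepsilon>0$. Now measure group $i$ in units of $\varepsilon^i$, and the columns of $W$ in the same units as those of $C$. By (3), this leaves (4) and the table unchanged, while $K$ becomes $K^0+O(\varepsilon^2)$.

We may therefore design the first-order model with $K^0$ in place of $K$. We then take $\varepsilon$ small, $\tau$ large and $t$ small, in that order. Our operators will never couple the last row of $C$ with other entries.

For a number $g\ne1$, chosen below, define the visible matrices

$$
W^*=\frac{\mathcal U(Q_0)}{g-1},\qquad C^*=Q_0-\mathcal LW^*. \tag{15}
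$$

At $(C^*,W^*)$, the model (4) gives $W^+=gW^*$. We also have

$$
(g-1)C^*=gQ_0-\mathcal E(Q_0). \tag{16}
$$

We write $c^T$ and $w^T$ for the last rows of $C$ and $W$, and $C_v$ for the other rows of $C$.

### 4.2 The case $s\ge1$

Choose $L\ge1$ and $a\in(\max\{0,1-\alpha\},1)$ such that $a\det\Phi_2^s<1$ at $\nu=1$. If $\alpha\ge1$, take $L=1$ and $a$ small. Otherwise take $L$ large, which suffices because $\Phi\to I$ as $L\to\infty$. For small $\delta$ we then have $|a\chi(0)|<1$.

Choose $K^0$ so that (13) becomes

$$
\begin{aligned}
\xi^+&=g\xi, & C_v^+&=(1-\tfrac\alpha2)C_v+(g-1+\tfrac\alpha2)\,\xi\,C^*,\\
c_1^+&=(1-\tfrac\alpha2)c_1+\beta(2w_1^+-c_1),\quad & c_2^+&=ac_2+\kappa(2w_1^+-c_1).
\end{aligned} \tag{17}
$$

This operator is block lower triangular. Its diagonal blocks are diagonal, with entries among $0$, $\beta$, $1-\frac\alpha2-g$ and $1-\frac\alpha2-a$. It is therefore admissible if $|\beta|<\alpha/2$ and $1-\alpha<g<1$.

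The other entries of $\dot Z$, and $\dot x$, are multiplied at each iteration by factors of modulus at most

$$
g_0=\max\{|1-\alpha|,\,1-\alpha/2\}<1.
$$

*Part 1: Stabilizing the last row.* By Lemma 3.3(ii), the linearization of (4) at $(C^*,W^*)$ acts on the last row as

$$
w^+=w+T(c+\Delta w). \tag{18}
$$

Together with the second line of (17), this defines a linear map $\mathcal M$ on $(c,w)$ that does not depend on $g$. We show that its spectral radius can be made less than one.

First let $\nu=1$ and $\beta=0$. Then $c_1$ evolves on its own, with factor $1-\alpha/2$. On the subspace $c_1=0$, use the coordinates

$$
w_1,\qquad r=c_2+\Delta_2w_2,\qquad d=(a-1)c_2+2\kappa w_1 .
$$

Direct substitution gives

$$
w_1^+=w_1+h^Tr,\qquad r^+=Gr+d+2\kappa h^Tr,\qquad d^+=a(d+2\kappa h^Tr).
$$

The characteristic polynomial of the $(r,d)$ block is

$$
\det\big((\mu-a)(\mu I-G)-2\mu\kappa h^T\big)
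=(\mu-a)^{m-2}\big[(\mu-a)\chi(\mu)-2\mu\,h^T\operatorname{adj}(\mu I-G)\kappa\big].
$$

By (11), we can choose $\kappa$ so that the bracket equals $\mu^m-a\chi(0)$. Then $1$ is a simple eigenvalue of $\mathcal M$, and all its other eigenvalues lie in the open unit disc.

Now vary $\beta$. In $\det(I-\mathcal M)$, row operations replace $w_1^+$ by $w_1$ in the equations for $c$. Factoring out $T$ and using $\Delta=\operatorname{diag}(0,\Delta_2)$, we obtain

$$
\det(I-\mathcal M)=\pm2\beta(1-a)^{m-1}\det T\,\det\Delta_2 .
$$

The simple eigenvalue therefore moves along the real axis with nonzero speed at $\beta=0$. A small $\beta$ of the appropriate sign puts it below $1$. Finally, increase $\nu$ slightly above $1$, which keeps the spectral radius below one.

*Part 2: An attracting ray.* Choose $g<1$ larger than $1/2$, $g_0$ and the spectral radius of $\mathcal M$. Let $\zeta^*$ be the state with $(\xi,C,W)=(1,C^*,W^*)$ and all other deviations zero. The model maps $\zeta^*$ to $g\zeta^*$.

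Its Jacobian there is block triangular. The diagonal blocks are $g$, the map $\mathcal M$, scalars of modulus at most $g_0$, and the map $\mathcal L^{-1}\mathcal E'(Q_0)\mathcal L$ on visible matrices. The last of these has spectral radius $O(\delta)$. Hence $\zeta^*$ is an attracting ray.

Next, start the model from $\xi=1$ and $C=C^*$, with all other deviations of $x$ and $Z$ zero. Let the first subspace be the invariant one, $W=-\mathcal L^{-1}C^*$. The last rows remain zero, and $C=g^kC^*$ at iteration $k$. Write the value of $C+\mathcal LW$ at the start of call $k$ as $g^kR^{(k)}$. By (16),

$$
R^{(1)}=Q_0-\frac{\mathcal E(Q_0)}g,\qquad
R^{(k+1)}=Q_0+\frac{\mathcal E(R^{(k)})-\mathcal E(Q_0)}g .
$$

For small $\delta$, uniformly in $g\ge1/2$, we have $R^{(1)}\in\mathcal B$ and this recursion is a contraction of $\mathcal B$. Thus $R^{(k)}\to Q_0$, and the orbit is attracted to the ray.

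*Part 3: The nonlinear iteration.* For now, let every call take exactly $s$ steps. By §3.2, the ray and the attraction of this orbit persist for small $\varepsilon$, and then for large $\tau$. Fix both.

Let $\dot Z^0$ be the initial deviation of Part 2, in the original units. Start from $(\bar X/\tau,\ \bar Z+t\dot Z^0)$, and let $\mathcal V^0$ be the invariant subspace close to $\mathcal V(0)$. By Lemmas 3.1 and 3.2, for all small $t$ this orbit enters a contracting neighbourhood of the sink within a bounded number of iterations.

Its size $t_k$ therefore satisfies $|t_k|\le c_0|t|\bar g^{\,k}$, where $c_0$ and $\bar g<1$ do not depend on $t$. The ratio $t_{k+1}/t_k$ tends to the perturbed multiplier, which is close to $g$.

Our assumption implies $\epsilon_k^{1/k}\to1$. By (6), a sufficiently small $t$ makes all residuals smaller than any prescribed fraction of $\epsilon_k$, for every $k$. So Algorithm 1 does take exactly $s$ steps per call.

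*Part 4: An exact first projection.* Replace the initial matrix by

$$
Z^0=\bar Z+t\dot Z^0-(\nu+L)e_ne_n^T .
$$

Now $\mathcal V^0$ is the eigenspace of the $m$ largest eigenvalues of $Z^0$, and the first projection is exact.

On both orbits, $e_n$ is an eigenvector of every $Z^k$ and all trial subspaces lie in $e_n^\perp$. The Ritz pairs therefore do not depend on $Z^k_{nn}$, and $z^k_{nn}=0$. It follows that the two orbits differ only in $(x^k_{nn},Z^k_{nn})$.

These two entries obey an autonomous affine recursion, whose spectral radius tends to $g_0<g$ as $\tau\to\infty$. Provided that $\tau$ was fixed large enough, the difference between the orbits is $o(t_k)$. The new orbit thus converges to the same sink. This proves (i)–(iii). The bound on the condition number holds because $L=1$ when $\alpha\ge1$, and $\delta$ and $\nu-1$ are small.

*Part 5: Perturbations.* We first show that the limit persists. For $Z$ near $\bar Z$, let $\Psi(Z)=\theta vv^T$, where $(\theta,v)$ is the eigenpair of the second largest eigenvalue. This eigenvalue is simple, so $\Psi$ is smooth. The limit is a fixed point of lines 3–4 with $z^k=\Psi(Z^k)$.

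Suppose that the derivative of this map fixes $(\dot x,\dot Z)$, and put $\dot W=-\mathcal L^{-1}C$, where $C$ is the lower left block of $\dot Z$. Since $C+\mathcal L\dot W=0$, the Jacobian of the model at the attracting ray fixes $(\dot x,\dot Z,\dot W)$. That Jacobian has spectral radius below one, so the vector is zero.

By the implicit function theorem, the fixed point depends smoothly on $(P,q,A)$. A smooth orthogonal change of basis keeps its matrix in the form $\operatorname{diag}(\Lambda,N)$ with $\Lambda$ diagonal. By Lemma 3.1, the data then enter as smooth parameters, and the sink persists.

The orbit of Part 4 reaches the interior of a contracting neighbourhood of the sink in finitely many iterations. During these iterations the trial subspaces have maximal dimension, the $m$-th Ritz value is separated from the next, and the tolerance is met strictly. They therefore depend continuously on the data and the starting point.

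Nearby orbits thus enter that neighbourhood too, and they obey the bound of Part 3 with $c_0$ enlarged by a fixed factor. Their limits are not optimal, because a strictly feasible point with a smaller objective value persists under perturbation. This proves (iv).

### 4.3 The case $s=0$

Now the subspace stays frozen until the tolerance falls below a residual. Between two such events, ADMM almost reaches its equilibrium for the frozen subspace. We use Section 3 with one step and $L=1$.

*Part 1: The equilibrium.* Let $B\prec I$ be symmetric, and take

$$
K^0_{11}=\tfrac\alpha2B(2I-B)^{-1},\qquad K^0_{22}=0,
$$

leaving group 0 unused. Then $\|K^0_{11}\|<\alpha/2$. For frozen $W$, the iteration (13) has spectral radius below one, and its equilibrium satisfies $Ce_1=BWe_1$. On group 1 we then have $\omega=(2I-B)We_1$. The choice of $K^0_{21}$ can therefore make the other columns of $C$ arbitrary linear functions of $We_1$.

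Let $g\in[-1,-\frac12]$ in (15), and put $b=C^*e_1$. As $\delta\to0$,

$$
W^*\to\frac{Q_0D^{-1}}{g-1},\qquad C^*\to\frac{g\,Q_0}{g-1},\qquad b^TW^*e_1\to\frac{g}{2(g-1)^2}<0 .
$$

Hence, for $|\beta|<1$, we can realize the equilibrium $C=\mathcal K(W)$ given by

$$
C_v=\frac{b^TWe_1}{b^TW^*e_1}\,C^*,\qquad c_1=\beta w_1,\qquad c_2=\kappa w_1 .
$$

Indeed, the corresponding $B$ is $\operatorname{diag}\big(bb^T/(b^TW^*e_1),\ \beta\big)\prec I$.

One step taken from equilibrium is described by

$$
F_0(W)=W+\mathcal U\big(\mathcal K(W)+\mathcal LW\big),\qquad F_0(W^*)=gW^* .
$$

On visible matrices, $F_0(W)=\mathcal L^{-1}\big(\mathcal E(\mathcal K(W)+\mathcal LW)-\mathcal K(W)\big)$. Its derivative at $W^*$ is an operator of rank one plus $O(\delta)$. So for small $\delta$, uniformly in $g$, all its eigenvalues except the simple eigenvalue $g$ have modulus below $1/4$.

The last row obeys (18). For $\nu=1$ and $\beta=0$, the variable $r=\kappa w_1+\Delta_2w_2$ gives

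$$
w_1^+=w_1+h^Tr,\qquad r^+=(G+\kappa h^T)r .
$$

By (11), we can make $G+\kappa h^T$ nilpotent. For general $\beta$, the characteristic polynomial of the map on $w$ takes the value $\pm\beta\det T\det\Delta_2$ at $1$. As before, a suitable small $\beta$ makes the spectral radius less than one, and we then raise $\nu$ slightly. Choosing $g>-1$ close to $-1$ makes $W^*$ an attracting ray of $F_0$.

*Part 2: The transient after a step.* Start the model at the equilibrium for $W^*$, where the first column of the residual has norm $1$. Take one step and freeze the new subspace $gW^*$.

The vector $b$ is an eigenvector of $K^0_{11}$ with eigenvalue in $(-\alpha/2,0)$. Hence $Ce_1$ moves monotonically from $b$ to $gb$. The first column of the residual moves along the segment from $\mathcal E(Q_0)e_1$ to $gQ_0e_1$, so its norm never exceeds $|g|$. The other columns stay bounded and carry an extra factor $\varepsilon$ in the original units.

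Fix $\gamma\in(|g|,1)$, then a small $\varepsilon$ and a large $\tau$. Write $\phi=(x,Z)$. Near the limit, the nonlinear iteration with frozen subspace $\mathcal V(tu)$ is a contraction in a suitable norm, with a smooth equilibrium $\phi_\infty(tu)$.

Call a state *settled* if $t\ne0$ is small, the direction $u$ lies in a small contracting ball around the ray, and $\|\phi-\phi_\infty(tu)\|\le\eta|t|$. Orbits of a contraction depend on perturbations uniformly in time. For a small ball and small $\eta$, Lemmas 3.1 and 3.2 and (6) therefore give the following.

1. A settled state stays settled while its subspace is frozen. Its largest residual is comparable to $|t|$ and varies by a factor $1+O(\eta+|t|)$.
2. One step from a settled state keeps $u$ in the ball and multiplies $|t|$ by a number in $[1/4,\gamma]$.
3. After this step, and while the new subspace is frozen, the largest residual is at most $\gamma$ times its value before the step.
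4. The state is settled again after $j_0$ frozen iterations, where $j_0$ does not depend on $t$.

These statements also hold uniformly for nearby data. Indeed, the limit persists by the argument of §4.2, Part 5. A fixed vector there gives a matrix $\dot W$ that is fixed by the derivative of $F_0$ at the ray. Thus $\dot W=0$, and stability of the frozen iteration gives $(\dot x,\dot Z)=0$.

*Part 3: The stopping test.* Fix $\gamma'\in(\gamma,1)$. Choose $k_0$ such that $\epsilon_{k+j}>\gamma'\epsilon_k$ whenever $k\ge k_0$ and $0\le j\le j_0+1$.

Suppose that a settled state passes the test at some iteration $k\ge k_0$. Since the tolerances tend to zero, the test first fails at some $k'>k$. It was passed at $k'-1$. For small $\eta$ and $t$, statements 1 and 3 therefore bound the residuals after one step by $\gamma'\epsilon_{k'-1}$.

So exactly one step is taken at $k'$, and none during the next $j_0$ iterations. The state is then settled and passes the test. By induction $t\to0$, and the iterates converge to the non-optimal limit.

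It remains to reach a settled state. Take $x^0=\bar X/\tau$, and choose $Z^0$ within $O(t)$ of $\bar Z-(\nu+1)e_ne_n^T$ so that $e_n$ is an eigenvector and $\mathcal V^0=\mathcal V(tu)$. Here $u$ is the direction of the ray, which is still visible because the visible matrices are invariant. The first projection is then exact.

While the subspace is frozen, the $(n,n)$ entries evolve on their own, and the residuals are at most $c_0|t|$ for a constant $c_0$. Let $k_1+1$ be the first index with $\epsilon_{k_1+1}\le c_0|t|$. No step is taken up to iteration $k_1$, and $k_1\to\infty$ as $t\to0$. For some $\vartheta<1$, the distance from equilibrium at that iteration is

$$
O(\vartheta^{k_1})=o(\epsilon_{k_1+1})=o(t).
$$

For small $t$, the state at $k_1\ge k_0$ is thus settled and passes the test, with strict inequalities throughout. The same holds for nearby data and starting points. This completes the proof of Theorem 2.1. ∎

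## 5 Warm starts and random starts

For $s\ge1$, the range of $n$ in Theorem 2.1 ends exactly where block Lanczos can become a full eigendecomposition.

Suppose that $n\le m(s+1)$. Let $V=[e_1\cdots e_m]$, and let $Z$ have ones in the positions with $|i-j|=m$ and zeros elsewhere. The first $n$ columns of $[V\ ZV\cdots Z^sV]$ form a unit triangular matrix. Their determinant is therefore a nonzero polynomial in $(Z,V)$. For almost every pair $(Z,V)$, the Krylov subspace is thus $\mathbb R^n$ and the Ritz pairs are exact. Theorem 2.1 shows that one more dimension allows failure on an open set.

The missed eigenvalue is easy to find with a fresh random vector. Kuczyński and Woźniakowski [11] consider a positive definite matrix of order $n$, a uniformly random starting vector and a Krylov subspace of dimension $j$. They prove that the largest Ritz value is below $(1-\eta)\lambda_{\max}$ with probability at most

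$$
1.648\sqrt n\,e^{-\sqrt\eta\,(2j-1)} .
$$

In our examples with $L=1$, apply this with $\eta=1/4$ to $\tilde V_\perp^TZ^k\tilde V_\perp+2I$ for large $k$. It shows that $O(\log n)$ matrix-vector products expose a missed positive eigenvalue with high probability. By contrast, for $\alpha\ge1$ a warm-started block can miss it forever while searching $n-1$ dimensions per call. The separate Lanczos estimate suggested in [14] thus supplies information that further warm-started steps need not provide.

## 6 An explicit example

The phenomenon already occurs when the optimization problem is itself a projection. Consider

$$
\text{minimize }\ \tfrac12\|X-\bar Z\|_F^2\quad\text{subject to }X\succeq0,\qquad \bar Z=\operatorname{diag}(49,-1,-2,-3,1).
$$

Use classical ADMM, with $A=I$, $\alpha=\rho=1$ and $\sigma=0$. Take $m=2$ and exactly one LOBPCG step per call. Lines 3–4 give $Z^{k+1}=(Z^k+\bar Z)/2$, whatever the projections are. Put

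$$
U=\begin{bmatrix}4&3\\7&4\end{bmatrix},\qquad
C=U\operatorname{diag}(49,-1)-\operatorname{diag}(-2,-3)\,U=\begin{bmatrix}204&3\\364&8\end{bmatrix}.
$$

Let $\dot Z$ be the symmetric matrix with $C$ in rows $3,4$ and columns $1,2$, with $C^T$ in the transposed position, and with zeros elsewhere.

**Proposition 6.1.** *For every small $t\ne0$, the matrix $\bar Z+t\dot Z-5e_5e_5^T$ has a neighbourhood of starting matrices $Z^0$ for which the first projection is exact and $z^k\to\operatorname{diag}(49,0,0,0,0)$. The solution is $\operatorname{diag}(49,0,0,0,1)$.*

*Proof.* Put $t_k=2^{-k}t$. From the stated starting matrix, every trial subspace equals $e_5^\perp$. Indeed, by induction $\mathcal V^{k-1}$ is the invariant subspace $\mathcal V(2t_kU+O(t_k^2))$ of $Z^{k-1}$, where $U$ is padded with a zero row. The residual at the start of call $k$ is then $-t_kC+O(t_k^2)$, and $C$ is nonsingular.

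The first-order update is $-t_kU$, so the coefficient in (2) is $Y_0=C^{-1}U$. A small last row $w^T$ has residual $w^T\operatorname{diag}(-48,2)$. To first order, it is therefore multiplied on the right by

$$
I+\operatorname{diag}(-48,2)\,C^{-1}U=\frac1{135}\begin{bmatrix}3&-144\\-14&-3\end{bmatrix},
$$

whose square is $I/9$.

Write $\mathcal V^{k-1}=\mathcal V(t_kW)$, and take $(W,t_k,Z^k_{55})$ as the state and $\dot Z$ as a parameter. By Lemma 3.1, the iteration is smooth near the fixed point $(2U,0,1)$. Its Jacobian there has eigenvalues $0$ on visible $W$, $\pm2/3$ on the last row, and $1/2$ on the two scalars. This fixed point is a sink, and our orbit converges to it. Every nearby starting matrix is obtained by a small change of $\dot Z$. Openness now follows as in §4.2, Part 5. ∎

Here the component along the missed eigenvector shrinks by a factor of nine every two calls, although its eigenvalue exceeds that of the guard vector.

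## 7 Conclusions

Summable Ritz residuals, guard vectors and an exact first projection do not guarantee that approximate ADMM solves a semidefinite program, even for generic data. For $\alpha\ge1$, no minimum number of inner steps that depends only on the block size and on the condition number of the limit matrix repairs this.

Our results concern exact arithmetic and eigensolvers without preconditioning or locking. The open sets we construct may be very small, and we make no claim about how often they occur in practice. Bounding their measure for randomly perturbed data is a natural next question.

## Appendix: Proof of Corollary 2.2

*(a)* Change $J$ on the single direction $e_ne_n^T$, from $1/2$ to $1$. Then $P\succeq0$, and

$$
f(\bar X+\theta e_ne_n^T)=f(\bar X)-\rho\nu\theta\qquad(\theta\ge0),
$$

so the objective is unbounded along a feasible ray. In (13), the only change is that $\dot Z_{nn}$ is multiplied by $1-\alpha$. Since $|1-\alpha|\le g_0$, the convergence proofs are unchanged.

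*(b)* We use the standard Schur complement form of a convex quadratic [3]. Introduce variables $x\in\mathbb S^n$ and $p\in\mathbb R^{n(n+1)/2}$. Put $X=\bar X+\tau J^{1/2}x$, and let $u_i$ be the coordinates of $\tau(I-J)^{1/2}x$ in the standard orthonormal basis of $\mathbb S^n$. Consider

$$
\begin{aligned}
\text{minimize}\quad&\rho\tau\sum_ip_i-\rho\langle\bar Z-\bar X,X\rangle\\
\text{subject to}\quad&X\succeq0,\qquad \begin{bmatrix}1&u_i/\sqrt2\\u_i/\sqrt2&\tau p_i\end{bmatrix}\succeq0\quad\text{for all }i .
\end{aligned}
$$

This problem is strictly feasible, and eliminating $p$ recovers (12). After the constants are moved into $\mathcal C$, it has the form $(\mathcal P)$ with $P=0$ and $A^TA=\tau^2I$. The non-optimal fixed point has $(x,p)=0$, and its matrices under projection are $\bar Z$ and copies of $\operatorname{diag}(1,-1)$.

The projection is smooth at $\operatorname{diag}(1,-1)$. Its derivative multiplies the $(1,1)$, $(1,2)$ and $(2,2)$ entries by $1$, $1/2$ and $0$. Hence $\omega$ vanishes to first order on the off-diagonal entries of the small blocks.

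At $1/\tau=0$, the deviation of $A\tilde x$ is the orthogonal projection of $\omega$ onto the range of $A$. On the large block this is $J$ applied to the large block of $\omega$. That block therefore obeys (13) again.

The new variables do not feed back into (13). Their diagonal blocks in the Jacobian are $1-\alpha/2$ for the off-diagonal entries and $1-\alpha$ for the rest. These have modulus at most $g_0$. In §4.2, the attracting ray and the orbit attracted to it thus extend to the new variables. In §4.3, the frozen iteration remains stable, and the first-order residuals are unchanged.

It remains to check the lowering of $Z^0_{nn}$. The operator $J$ does not couple the last row with the other entries, so $e_n$ is still an eigenvector along the unperturbed orbit. The $(n,n)$ entries, together with their own $p_i$ and small block, form an autonomous system. This system is exact ADMM for the corresponding scalar problem with the constraint $X_{nn}=0$.

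That problem has a unique KKT point, to which the system converges by [5, Theorem 8]. Its asymptotic rate is bounded by the spectral radius of its Jacobian, which tends to $g_0$ as $\tau\to\infty$. This is all that §4.2, Part 4 and §4.3, Part 3 require. The same construction applies to the operator $J$ of part (a). ∎
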